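\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathsf{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\kb}{\overline{k}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\defbox}[1]{\begin{center}\fbox{\begin{minipage}{6in}#1\end{minipage}}\end{center}}

\begin{document}

\title{Which Concave Valuations Guarantee Equilibria\\ in 2-Players, 2-Values Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study 2-players games in which every cost is either $a$ or $b$, with $a<b$. A player who pays $a$ with probability $x$ minimizes $\F(x)$, where $\F(0)=b$ and $\F(1)=a$. Georgiou, Mavronicolas and Monien constructed a game without $\F$-equilibrium for each concave $\F$ with a unique, interior maximum and $\F(\half)\ne b$. They left the case $\F(\half)=b$ open. We settle it, and obtain:
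\begin{itemize}
\item A concave $\F$ guarantees an equilibrium in all 2-players, 2-values games if and only if it is non-increasing.
\end{itemize}
Call a game {\em $d$-sparse} if each strategy has at most $d$ replies of cost $a$. For a concave $\F$ that is not non-increasing, we also ask how sparse and how small a counterexample can be:
\begin{itemize}
\item If $\F(\half)=b$, then a symmetric, 3-sparse game with 8 strategies has no $\F$-equilibrium, while every 2-sparse game has one, computable in linear time.
\item If $\F(\half)\ne b$, then an $n_1\times n_2$ game without $\F$-equilibrium exists if and only if $\min\{n_1,n_2\}\ge m$ and $\max\{n_1,n_2\}\ge m+1$, where $m$ is the least positive integer with $\F(\frac1m)>b$.
\end{itemize}
The proofs use only a threshold property of $\F$, which also holds for many non-concave functions.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Framework}

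A risk-averse player is often modeled by a concave function of her cost distribution, such as expectation plus a multiple of the variance or of the standard deviation~\cite{M52,MM15}. Such a player dislikes randomization, and Nash's existence theorem~\cite{N51} does not apply. Crawford~\cite{C90} gave a game with three cost values that has no equilibrium for players of this kind.

Georgiou, Mavronicolas and Monien~\cite{GMM20} asked for which valuations {\em two} cost values $a<b$ already suffice for inexistence. A valuation is then a function $\F$ of the probability of paying $a$. They work with two notions:
\begin{itemize}
\item The valuation $\F$ is {\em unimodal} if it is concave and has a unique maximum point $x_0(\F)$.
\item A game is {\em normal} if it has no $(a,a)$ entry and each strategy has exactly one reply of cost $a$.
\end{itemize}
Their main theorem~\cite[Theorem 4.4]{GMM20} gives a normal game without $\F$-equilibrium for every unimodal $\F$ with $x_0(\F)>0$ and $\F(\half)\ne b$. Normal games cannot do more: when $\F(\half)=b$, all of them have an $\F$-equilibrium~\cite[Corollary 5.8]{GMM20}. The excluded case is a natural one, since it contains expectation plus one standard deviation. It is the first open problem of~\cite[Section 6]{GMM20}, where it is asked whether $\F(\half)=b$ still guarantees existence when normality is relaxed, for instance to two replies of cost $a$.

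We remove the exception from the main theorem, and we find exactly how far normality can be relaxed: existence survives with two replies of cost $a$, and fails with three.

\subsection{Contribution in More Detail}

We work with {\em threshold valuations}. Such an $\F$ exceeds $b$ exactly on an interval $(0,\tau)$ and decreases strictly on $[\tau,1]$; nothing else is assumed. Every unimodal valuation is of this kind, and its threshold $\tau$ is positive exactly when $x_0(\F)>0$. Our main result allows the two players to have different valuations:
\begin{itemize}
\item Two threshold valuations guarantee an equilibrium in all 2-players, 2-values games if and only if both thresholds are $0$. A common concave valuation guarantees an equilibrium in all such games if and only if it is non-increasing (Theorem~\ref{thm:main}).
\end{itemize}
In particular, one player with a positive threshold is enough for inexistence, even against an expectation minimizer.

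The remaining results concern a common threshold valuation $\F$ with $\tau>0$. A game is {\em $d$-sparse} if each strategy has at most $d$ replies of cost $a$.
\begin{itemize}
\item If $\F(\half)=b$, then one fixed symmetric, 3-sparse game with 8 strategies has no $\F$-equilibrium (Theorem~\ref{thm:paley}). The game is built from the Fano plane.
\item If $\F(\half)=b$, then every 2-sparse game has an $\F$-equilibrium with supports of size at most 3, which can be found in linear time (Theorem~\ref{thm:sparse}). So the least sparsity of a counterexample is 3 if $\F(\half)=b$, and 1 otherwise (Corollary~\ref{cor:sparsity}).
\item Let $m=\lfloor 1/\tau\rfloor+1$. An $\F$-equilibrium exists if one player has fewer than $m$ strategies, or if both have exactly $m$ (Theorem~\ref{thm:small}). This extends the results of~\cite{GMM20} on two and three strategies. If $\F(\half)\ne b$, then there is a counterexample for every other pair of sizes (Corollary~\ref{cor:size}).
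\end{itemize}
For $\F(\half)=b$ we do not determine the least $n$ that admits an $n\times n$ counterexample. We prove that $5\le n\le 8$, so the formula $n=m+1$, which would give $4$, fails in this case.

\subsection{Other Related Work}

A journal version~\cite{GMM22} of~\cite{GMM20} relaxes concavity to a form of quasiconcavity; to our knowledge, it keeps the hypothesis $\F(\half)\ne b$. We quote theorem numbers from~\cite{GMM20}. All our counterexamples use an idea from that paper: adding a strategy of constant cost $b$, to which a risk-averse player can escape. Mavronicolas and Monien~\cite{MM16} proved that deciding the existence of an equilibrium is $\mathcal{NP}$-hard for several concave valuations, in games with more cost values.

Under expectation, 2-values games are win-lose games, for which computing an equilibrium is $\mathcal{PPAD}$-complete~\cite{AKV05}. The problem is polynomial when each matrix has at most two winning entries in every row and column~\cite{CLR06}, and Batziou {\em et al.}~\cite{BFGS26} proved it hard with three. Our notion of sparsity is less restrictive, since it constrains only the columns of the first matrix and the rows of the second.

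Representing a win-lose game by a digraph is standard~\cite{AOV07,CLR06}. Anbalagan {\em et al.}~\cite{ANSV13} used tournaments in which all small sets are dominated to force large supports in well-supported Nash equilibria. We make a related use of the quadratic residue (Paley) tournament on seven vertices, the classical example in which every pair is dominated~\cite{E63}.

\subsection{Paper Organization}

Section~\ref{sec:framework} sets up the games and their digraphs. Section~\ref{sec:valuations} introduces threshold valuations and describes their best responses. Section~\ref{sec:inexistence} contains the counterexamples and the main theorem. Section~\ref{sec:existence} proves existence for sparse games and for small games. Section~\ref{sec:conclusion} lists open problems.

\section{Framework}
\label{sec:framework}

\subsection{Definitions and Preliminaries}

Fix $a<b$. Throughout, a {\em game} has two players with finite, non-empty, disjoint strategy sets $S_1$ (the rows) and $S_2$ (the columns), and all its costs lie in $\{a,b\}$. It is an {\em $n_1\times n_2$ game} if $|S_1|=n_1$ and $|S_2|=n_2$. The opponent of player $k$ is $\kb$. A {\em mixed profile} $\langle p_1,p_2\rangle$ consists of probability distributions $p_k$ on $S_k$, played independently. The support of $p_k$ is $\sigma(p_k)$, and $x_k$ is the probability that player $k$ pays $a$.

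A {\em valuation} is a function $\F:[0,1]\to\mathbb{R}$ with $\F(0)=b$ and $\F(1)=a$. Player $k$, with valuation $\F_k$, is {\em happy} if no change of $p_k$ lowers $\F_k(x_k)$. The profile is an {\em $(\F_1,\F_2)$-equilibrium} if both players are happy. When $\F_1=\F_2=\F$, it is called an {\em $\F$-equilibrium}.

We identify a game with a bipartite digraph on $S_1\cup S_2$. For strategies $u,v$ of different players, there is an arc $u\to v$ if the owner of $v$ pays $a$ when $u$ and $v$ are played. Thus
\[
N(u)=\{v : u\to v\}
\]
is the set of replies to $u$ that cost $a$. An $(a,a)$ entry is a directed 2-cycle. If there is none, then $x_1+x_2\le1$ in every mixed profile.

Given a mixed profile, define the {\em score} of $v\in S_k$ and the {\em top score} of player $k$ by
\[
w(v)=\sum_{u:\,u\to v}p_{\kb}(u),\qquad M_k=\max_{v\in S_k}w(v).
\]
These depend only on $p_{\kb}$, and $x_k=\sum_{v\in S_k}p_k(v)w(v)$. So the values of $x_k$ available to player $k$ form the interval between her least score and $M_k$. A {\em Nash equilibrium} is a mixed profile with $x_1=M_1$ and $x_2=M_2$. Every game has one~\cite{N51}.

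\subsection{Simple Properties}

We first record that counterexamples can be enlarged.

\begin{lemma}
\label{lem:copy}
If some $n_1\times n_2$ game has no $\F$-equilibrium, then the same holds for some $n_1'\times n_2'$ game, whenever $n_1'\ge n_1$ and $n_2'\ge n_2$.
\end{lemma}

\begin{proof}
Duplicate rows and columns. Moving the probability of each copy to its original preserves $x_1$, $x_2$ and the set of scores of each player. Hence it maps equilibria of the larger game to equilibria of the smaller one.
\end{proof}

A strategy is {\em active} if it is incident to an arc, and {\em isolated} otherwise. A game is {\em proper} if it has an arc, it has no 2-cycle, and $N(v)\ne\emptyset$ for every active $v$.

\begin{lemma}
\label{lem:proper}
If $\F\ge a$ on $[0,1]$, then a game that is not proper has a pure $\F$-equilibrium.
\end{lemma}

\begin{proof}
With no arcs, every profile is an equilibrium. If $u\to v\to u$, then both players pay $a$ when $u$ and $v$ are played. In the remaining case there is an arc $u\to v$ with $N(v)=\emptyset$. When $u$ and $v$ are played, the owner of $v$ pays $a$, and her opponent pays $b$ whatever she does.
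\end{proof}

A set $W\subseteq S_k$ {\em covers} $T\subseteq S_{\kb}$ if every strategy in $T$ has an out-neighbor in $W$.

\begin{lemma}
\label{lem:cover}
A proper game has a Nash equilibrium that uses only active strategies. In such an equilibrium, $M_1,M_2>0$, and $M_k\ge1/|W|$ for every $W\subseteq S_k$ that covers $\sigma(p_{\kb})$.
\end{lemma}

\begin{proof}
Take a Nash equilibrium of the subgame on the active strategies. Isolated strategies have score $0$, so it is a Nash equilibrium of the whole game. If $W$ covers $\sigma(p_{\kb})$, then the scores in $W$ sum to at least $1$. Since the game is proper, $W=S_k$ is one such cover.
\end{proof}

\subsection{Sparse Games}

\defbox{
\begin{definition}[Sparse Game]
A game is \textbf{$d$-sparse} if $|N(u)|\le d$ for all strategies $u$. Equivalently, player $1$ has at most $d$ entries $a$ in each column, and player $2$ has at most $d$ entries $a$ in each row.
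\end{definition}}

\noindent The {\em normal} games of~\cite{GMM20} are those with no 2-cycle and with $|N(u)|=1$ for all $u$. We use the term for non-square games as well.

\section{Threshold Valuations}
\label{sec:valuations}

\subsection{Definitions}

\defbox{
\begin{definition}[Threshold Valuation]
A valuation $\F$ is a \textbf{threshold valuation} if there is a number $\tau\in[0,1]$, its \textbf{threshold}, such that:
\begin{enumerate}
\item[{\sf (1)}] $\F(x)>b$ for $0<x<\tau$.
\item[{\sf (2)}] $\F(\tau)\le b$, and $\F$ is strictly decreasing on $[\tau,1]$.
\end{enumerate}
\end{definition}}

\noindent Three consequences are immediate. The point $1$ is the unique minimizer of $\F$. If $\F(x)\ge b$, then $x\le\tau$ and $x<1$. If $\F(\half)=b$, then $\tau=\half$.

\begin{lemma}
\label{lem:concave}
A concave valuation is either non-increasing or a threshold valuation with $\tau>0$. A unimodal valuation $\F$ is a threshold valuation, and $\tau>0$ if and only if $x_0(\F)>0$.
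\end{lemma}

\begin{proof}
Let $\F$ be concave. For $0\le x<y\le1$ we have
\[
\frac{\F(y)-\F(x)}{y-x}\le\frac{\F(y)-b}{y}.
\]
So if $\F\le b$ everywhere, then $\F$ is non-increasing. If moreover $0$ is its only maximum point, then $\F$ is strictly decreasing and $\tau=0$.

Otherwise, set $\tau=\sup\{x:\F(x)>b\}>0$. Concavity and $\F(0)=b$ give Condition {\sf (1)}. If $\tau=1$, then Condition {\sf (2)} is trivial. If $\tau<1$, then $\F$ is continuous at $\tau$, so $\F(\tau)=b$. The chord over $[\tau/2,\tau]$ then has negative slope, and hence so does every chord within $[\tau,1]$.
\end{proof}

\subsection{Examples}

Expectation is a threshold valuation with $\tau=0$. For $\gamma>0$, expectation plus $\gamma$ times the variance is
\[
\F(x)=b-(b-a)x+\gamma(b-a)^2x(1-x),\qquad\text{with }\ \tau=\max\Big\{0,\,1-\frac{1}{\gamma(b-a)}\Big\}.
\]
Expectation plus $\gamma$ times the standard deviation is
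\[
\F(x)=b-(b-a)x+\gamma(b-a)\sqrt{x(1-x)},\qquad\text{with }\ \tau=\frac{\gamma^2}{1+\gamma^2}.
\]
The case $\F(\half)=b$ arises for $\gamma(b-a)=2$ and for $\gamma=1$, respectively. Every continuous valuation that first increases strictly and then decreases strictly is also a threshold valuation, whether or not it is concave.

\subsection{Properties}

Let player $k$ have a threshold valuation $\F$ with threshold $\tau$, and fix a mixed profile. We call her
\begin{itemize}
\item {\em indifferent}, if all strategies in $S_k$ have the same score;
\item {\em bold}, if $x_k=M_k\ge\tau$;
\item {\em safe}, if $x_k=0$ and $\F(M_k)\ge b$.
\end{itemize}
Every strategy used by a bold player has score $M_k$. Every strategy used by a safe player has score $0$, and for a safe player $M_k\le\tau$ and $M_k<1$.

\begin{lemma}
\label{lem:happy}
For a player $k$ with a threshold valuation, the following hold:
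\begin{enumerate}[(i)]
\item If she is indifferent, bold or safe, then she is happy.
\item If she is happy and some strategy in $S_k$ has score $0$, then she is bold or safe.
\item If she is happy and $M_k=1$, then $x_k=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An indifferent player cannot change $x_k$. If $M_k\ge\tau$, then $M_k$ minimizes $\F$ on $[0,M_k]$. If $\F(M_k)\ge b$, then $M_k\le\tau$, and $0$ minimizes $\F$ on $[0,M_k]$.

(ii) We have $\F(x_k)\le\F(0)=b$, so $x_k=0$ or $x_k\ge\tau$. We also have $\F(x_k)\le\F(M_k)$. In the first case this makes her safe. In the second it gives $x_k=M_k$.

(iii) The point $1$ is the unique minimizer of $\F$.
\end{proof}

\section{Inexistence of Equilibria}
\label{sec:inexistence}

\subsection{The Case $\F(\half)=b$}

Let $R=\{1,2,4\}\subseteq\Z_7$. The sets $\{0\}$, $R$ and $-R$ partition $\Z_7$, and each non-zero residue is a difference of two elements of $R$ in exactly one way. Consequently the seven {\em lines} $L_i=i-R$ form the Fano plane: each point lies on three lines, and two distinct lines meet in exactly one point.

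\begin{lemma}
\label{lem:fano}
If a probability distribution $q$ on $\Z_7$ gives each line probability at most $\half$, then $|\sigma(q)|\ge4$.
\end{lemma}

\begin{proof}
The three lines through a point $j$ contain every other point exactly once. Adding their probabilities gives $1+2q(j)\le\frac32$. So $q(j)\le\frac14$ for all $j$.
\end{proof}

In the symmetric game $\mathsf{P}$, each player has a copy of $\Z_7\cup\{*\}$ as her strategy set. The out-neighborhoods, taken in the opponent's copy, are
\[
N(i)=i+R\quad(i\in\Z_7),\qquad N(*)=R.
\]
With the strategies ordered as $0,1,\ldots,6,*$, the bimatrix is
\[
\mathsf{P}=\left(\begin{array}{ccccccc|c}
(b,b)&(b,a)&(b,a)&(a,b)&(b,a)&(a,b)&(a,b)&(b,b)\\
(a,b)&(b,b)&(b,a)&(b,a)&(a,b)&(b,a)&(a,b)&(a,b)\\
(a,b)&(a,b)&(b,b)&(b,a)&(b,a)&(a,b)&(b,a)&(a,b)\\
(b,a)&(a,b)&(a,b)&(b,b)&(b,a)&(b,a)&(a,b)&(b,b)\\
(a,b)&(b,a)&(a,b)&(a,b)&(b,b)&(b,a)&(b,a)&(a,b)\\
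(b,a)&(a,b)&(b,a)&(a,b)&(a,b)&(b,b)&(b,a)&(b,b)\\
(b,a)&(b,a)&(a,b)&(b,a)&(a,b)&(a,b)&(b,b)&(b,b)\\ \hline
(b,b)&(b,a)&(b,a)&(b,b)&(b,a)&(b,b)&(b,b)&(b,b)
\end{array}\right).
\]
The game is 3-sparse and has no $(a,a)$ entry. Any two translates of $R$ meet, so any two strategies of one player have a common out-neighbor.

\begin{theorem}
\label{thm:paley}
If $\F$ is a threshold valuation with $\F(\half)=b$, then $\mathsf{P}$ has no $\F$-equilibrium.
\end{theorem}

\begin{proof}
Here $\tau=\half$. Suppose that $\langle p_1,p_2\rangle$ is an $\F$-equilibrium. Let $q_k$ be the distribution on $\Z_7$ obtained from $p_k$ by moving the probability of $*$ to $0$. Strategy $i\in\Z_7$ of player $k$ has score $q_{\kb}(L_i)$. By Lemma~\ref{lem:fano},
\begin{equation}
\label{eq:four}
M_k\le\half\quad\Longrightarrow\quad|\sigma(p_{\kb})|\ge|\sigma(q_{\kb})|\ge4.
\end{equation}
Strategy $*$ has score $0$, so each player is bold or safe by Lemma~\ref{lem:happy}(ii).

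\begin{enumerate}
\item[{\sf (1)}] \underline{Some player is safe.} By symmetry, let it be player 1. Then $|\sigma(q_2)|\ge4$ by~\eqref{eq:four}, and $q_2(L_i)=0$ for every $i\in\sigma(p_1)\cap\Z_7$. Two distinct lines together contain five of the seven points, so there is at most one such $i$. Hence $|\sigma(p_1)|\le2$. The strategies in $\sigma(p_1)$ therefore have a common out-neighbor, and $M_2=1$. Lemma~\ref{lem:happy}(iii) gives $x_2=1$, so $\sigma(p_2)\subseteq N(u)$ for each $u\in\sigma(p_1)$. Thus $|\sigma(p_2)|\le3$, contradicting~\eqref{eq:four}.

\item[{\sf (2)}] \underline{Both players are bold.} Then $x_k=M_k\ge\half$ for both $k$. Since $x_1+x_2\le1$, we get $x_k=M_k=\half$ for both $k$. Neither player uses $*$, so by~\eqref{eq:four} both supports are subsets of $\Z_7$ of size at least 4. They share an element $j$. The entry $(j,j)$ equals $(b,b)$ and has positive probability. Hence $x_1+x_2<1$, a contradiction.\qedhere
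\end{enumerate}
\end{proof}

\subsection{The Case $\F(\half)\ne b$}

For unimodal valuations, this case is treated in~\cite{GMM20} by an $(m+1)\times(m+1)$ game, whose digraph is a cycle of length $2m$ with two added strategies. We use the same cycle and add only one strategy. The resulting size is optimal, as Section~\ref{sec:few} shows.

For $m\ge2$, the normal $(m+1)\times m$ game $\mathsf{B}_m$ has rows $r_i$ and columns $c_i$, for $i\in\Z_m$, and one more row $z$. Its arcs are
\[
c_i\to r_i\to c_{i+1}\quad(i\in\Z_m),\qquad z\to c_0.
\]
Row $z$ has score $0$, so player 1 is bold or safe in every equilibrium. We begin with $m=2$, where we allow different valuations.

\begin{lemma}
\label{lem:B2}
Let $\F_1,\F_2$ be threshold valuations, where $\F_1$ has threshold $\tau_1>\half$. Then $\mathsf{B}_2$ has no $(\F_1,\F_2)$-equilibrium.
\end{lemma}

\begin{proof}
Consider an equilibrium. If player 1 is safe, then $M_1<1$, so both columns are used. Then $r_0$ and $r_1$ have positive scores, and player 1 uses only $z$. By Lemma~\ref{lem:happy}(iii), player 2 uses only $c_0$, a contradiction.

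If player 1 is bold, then all rows she uses have score above $\half$. So she uses a single row $r_i$. By Lemma~\ref{lem:happy}(iii), player 2 uses only $c_{i+1}$. Then $x_1=0$, again a contradiction.
\end{proof}

\begin{theorem}
\label{thm:cycle}
Let $\F$ be a threshold valuation with $\tau>0$ and $\F(\half)\ne b$, and let $m=\lfloor1/\tau\rfloor+1$. Then $\mathsf{B}_m$ has no $\F$-equilibrium.
\end{theorem}

\begin{proof}
We have $\frac1m<\tau\le\frac1{m-1}$. By Lemma~\ref{lem:B2} we may assume $m\ge3$. Then $\tau\le\half$ and $\F(\half)\neq b$ give $\F<b$ on $[\half,1]$.

Consider an $\F$-equilibrium. All out-degrees equal 1. So the scores of player $k$ sum to 1, and at most $|\sigma(p_{\kb})|$ of them are positive. If she is safe, then $M_k<\half$ and $M_k\le\frac1{m-1}$, so at least $\max\{3,m-1\}$ of her scores are positive. Therefore
\begin{equation}
\label{eq:safe}
\text{player $k$ is safe}\quad\Longrightarrow\quad|\sigma(p_{\kb})|\ge3\ \text{ and }\ |\sigma(p_k)|\le|S_k|-(m-1).
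\end{equation}

\begin{enumerate}
\item[{\sf (1)}] \underline{Player 1 is safe.} By~\eqref{eq:safe}, $|\sigma(p_2)|\ge3$ and $|\sigma(p_1)|\le2$. At most two columns have positive score, so player 2 uses a column of score $0$. She is thus not bold, and by Lemma~\ref{lem:happy}(ii) she is safe. Now~\eqref{eq:safe} gives $|\sigma(p_1)|\ge3$, a contradiction.

\item[{\sf (2)}] \underline{Player 1 is bold.} Each row she uses has score above $\frac1m$. So she does not use $z$, she omits some row $r_j$, and
\begin{equation}
\label{eq:back}
r_i\in\sigma(p_1)\quad\Longrightarrow\quad c_i\in\sigma(p_2).
\end{equation}
Column $c_{j+1}$ has score $0$, so player 2 is bold or safe. If she is bold, then $c_i\in\sigma(p_2)$ implies $r_{i-1}\in\sigma(p_1)$. Together with~\eqref{eq:back}, this puts every $r_i$ in $\sigma(p_1)$, a contradiction. If she is safe, then~\eqref{eq:safe} gives $|\sigma(p_1)|\ge3$ and $|\sigma(p_2)|\le1$, contradicting~\eqref{eq:back}.\qedhere
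\end{enumerate}
\end{proof}

\subsection{The Characterization}

One more construction is needed for players with different valuations.

\begin{lemma}
\label{lem:subsets}
Let $\F_1,\F_2$ be threshold valuations with thresholds $0<\tau_1\le\half$ and $\tau_2\le\half$. Then some game has no $(\F_1,\F_2)$-equilibrium.
\end{lemma}

\begin{proof}
Choose positive integers $h,n$ with $\frac{\tau_1}{1+\tau_1}<\frac hn<\tau_1$. Then $n>2h$ and $\frac h{n-h}>\tau_1$. The rows are the $h$-element subsets $I$ of $[n]=\{1,\ldots,n\}$, together with a row $z$. The columns are the elements $j\in[n]$, together with a column $y$. The arcs are
\[
j\to I\ \text{ if } j\in I,\qquad I\to j\ \text{ if } j\notin I,\qquad y\to I\ \text{ for all } I,\qquad z\to y.
\]
There is no 2-cycle. Consider an equilibrium. Row $z$ has score $0$, so there are two cases.

\begin{enumerate}
\item[{\sf (1)}] \underline{Player 1 is safe.} If she uses only $z$, then player 2 uses only $y$, and $M_1=1$. If she uses some $I$, then $\sigma(p_2)\subseteq[n]\setminus I$. The $h$ most probable of these $n-h$ columns then form a row of score at least $\frac h{n-h}$. Either way $M_1>\tau_1$, a contradiction.

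\item[{\sf (2)}] \underline{Player 1 is bold.} Then $p_1(z)=0$. So column $y$ has score $0$, and the columns in $[n]$ have average score $1-\frac hn>\half\ge\tau_2$. Player 2 is not safe, so she is bold by Lemma~\ref{lem:happy}(ii). Hence $x_1+x_2\ge\tau_1+1-\frac hn>1$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
For 2-players, 2-values games, the following hold:
\begin{enumerate}[(i)]
\item Let $\F_1,\F_2$ be threshold valuations with thresholds $\tau_1,\tau_2$. Every game has an $(\F_1,\F_2)$-equilibrium if and only if $\tau_1=\tau_2=0$.
\item Let $\F$ be a concave valuation. If $\F$ is non-increasing, then every game has an $\F$-equilibrium. Otherwise some 3-sparse game has none.
\end{enumerate}
In particular, every unimodal $\F$ with $x_0(\F)>0$ admits a game without $\F$-equilibrium.
\end{theorem}

\begin{proof}
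A Nash equilibrium is an equilibrium for any two non-increasing valuations. This proves both existence claims.

For inexistence in (i), we may assume by symmetry that $\tau_1\ge\tau_2$ and $\tau_1>0$. Apply Lemma~\ref{lem:B2} if $\tau_1>\half$, and Lemma~\ref{lem:subsets} otherwise.

For inexistence in (ii), and for the last sentence, Lemma~\ref{lem:concave} shows that $\F$ is a threshold valuation with $\tau>0$. Apply Theorem~\ref{thm:paley} if $\F(\half)=b$, and Theorem~\ref{thm:cycle} otherwise.
\end{proof}

\section{Existence of Equilibria}
\label{sec:existence}

We show that the counterexamples cannot be made sparser (Section~\ref{sec:two}), we bound their size from below (Section~\ref{sec:few}), and we show that Theorem~\ref{thm:main} needs some hypothesis on the shape of the valuation (Section~\ref{sec:other}).

\subsection{2-Sparse Games with $\F(\half)=b$}
\label{sec:two}

In this subsection, $\F$ is a threshold valuation with $\F(\half)=b$. Two distinct strategies $u,u'$ of one player are {\em separated} if $N(u)\cap N(u')=\emptyset$. We first list three kinds of equilibria that use separated pairs. They need no sparsity assumption. The third is a variant of the winning pairs of~\cite{GMM20}.

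\begin{lemma}
\label{lem:patterns}
In a game without 2-cycles, each of the following profiles is an $\F$-equilibrium:
\begin{enumerate}[(i)]
\item A pure strategy $v$ against the uniform distribution on a separated pair $\{u,u'\}\subseteq N(v)$.
\item An isolated pure strategy $v$ against the uniform distribution on any separated pair $\{u,u'\}$ of the opponent.
\item The uniform distributions on two separated pairs $\{u,u'\}$ and $\{v,v'\}$ such that
\[
u\to v,\qquad u'\to v',\qquad\text{and}\qquad (v\to u'\iff v'\to u).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Against the uniform distribution on a separated pair, all scores are at most $\half$. A player $k$ who faces it is therefore safe if $x_k=0$, and bold if $x_k=\half$. In both cases she is happy.

In (i) and (ii), the owner of $v$ pays $a$ with probability $0$. Her opponent surely pays $a$ in (i), and is indifferent in (ii).

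In (iii), separation excludes the arcs $u\to v'$ and $u'\to v$. So the owner of $v,v'$ pays $a$ with probability $\half$. The arcs $v\to u$ and $v'\to u'$ would close 2-cycles. So the owner of $u,u'$ pays $a$ with probability $\half$ if both $v\to u'$ and $v'\to u$ are present, and with probability $0$ if neither is.
\end{proof}

Until the end of Lemma~\ref{lem:layers}, consider a proper 2-sparse game in which no set $N(v)$ is a separated pair. Define
\[
\cP=\big\{\{v\}: v\text{ active}\big\}\cup\big\{N(v): v\text{ active}\big\},
\qquad
\phi(X)=\bigcap_{v\in X}N(v)\quad(X\in\cP).
\]
Each member of $\cP$ consists of one or two active strategies of one player, its {\em owner}. By our assumptions, $\phi(X)$ is non-empty. It is a singleton or equals $N(v)$ for each $v\in X$, so it belongs to $\cP$. The map $\phi$ changes the owner and reverses inclusion. Moreover,
\begin{equation}
\label{eq:nofix}
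\phi^2(X)\ne X\quad\text{for all }X\in\cP,
\end{equation}
since otherwise any $u\in X$ and $v\in\phi(X)$ would form a 2-cycle.

We use the standard device of retracting a finite ordered set onto the periodic points of a map. Let $\cQ\subseteq\cP$ be the set of periodic points of $\phi$. Fix an even $e\ge|\cP|$ that is divisible by all periods, and set $\rho=\phi^e$. Then $\rho$ maps $\cP$ into $\cQ$ and is the identity on $\cQ$. It preserves inclusion and ownership, and it commutes with $\phi$. Let $\Gamma$ be the undirected graph on $\cQ$ in which two sets are adjacent if one strictly contains the other. All sets in one component of $\Gamma$ have the same owner.

\begin{lemma}
\label{lem:core}
The map $\phi$ is an automorphism of $\Gamma$. On the vertices of positive degree, it sends singletons to pairs and pairs to singletons. Every component of $\Gamma$ is a path, possibly with one vertex, or a cycle.
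\end{lemma}

\begin{proof}
The map $\phi$ permutes $\cQ$. So for $X,Y\in\cQ$, the relation $X\subsetneq Y$ implies $\phi(Y)\subsetneq\phi(X)$. A permutation of the vertices of a finite graph that sends edges to edges is an automorphism. This gives the first two claims. A pair has degree at most 2. A singleton of positive degree is mapped to a pair, so it too has degree at most 2.
\end{proof}

Thus $\phi$ permutes the components of $\Gamma$. For an active strategy $v$, let $K(v)$ be the component that contains $\rho(\{v\})$. The {\em layer} of a component $K$ is the set $\{v:K(v)=K\}$.

\begin{lemma}
\label{lem:layers}
The layers have the following properties:
\begin{enumerate}[(i)]
\item If $v\in X\in\cQ$, then $K(v)$ is the component of $X$. In particular, no layer is empty.
\item If $u\to v$, then $K(v)=\phi(K(u))$.
\item Two active strategies of one player that lie in different layers are separated.
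\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $\rho(\{v\})\subseteq\rho(X)=X$. For (ii), the inclusion $\{v\}\subseteq\phi(\{u\})$ gives $\rho(\{v\})\subseteq\phi(\rho(\{u\}))$. For (iii), a common out-neighbor of $u$ and $u'$ gives $\phi(K(u))=\phi(K(u'))$ by (ii), and so $K(u)=K(u')$.
\end{proof}

These two lemmas reduce the problem to a few explicit configurations.

\begin{theorem}
\label{thm:sparse}
Let $\F$ be a threshold valuation with $\F(\half)=b$. Every 2-sparse $n_1\times n_2$ game has an $\F$-equilibrium in which each player is uniform on at most three strategies. Given the lists $N(v)$, one can be found in time $O(n_1+n_2)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:proper} and~\ref{lem:patterns}(i), we may assume that the game is proper and that no $N(v)$ is a separated pair. So the construction above applies. Each orbit of $\phi$ on the components of $\Gamma$ alternates between the two owners, and hence has even length. There are four cases, in which we use Lemma~\ref{lem:layers} without further mention.

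\begin{enumerate}
\item[{\sf (1)}] \underline{There are two orbits, or there is an orbit of length at least 8.}
Then one player owns components $K,K'$ with $K'\notin\{K,\phi^2(K),\phi^{-2}(K)\}$: take them from different orbits, or take $K'=\phi^4(K)$ in the long orbit. Choose $u,u'$ in their layers, and choose $v\in N(u)$ and $v'\in N(u')$. Both $\{u,u'\}$ and $\{v,v'\}$ are separated. An arc $v\to u'$ would give $K'=\phi^2(K)$, and an arc $v'\to u$ would give $K=\phi^2(K')$. So neither is present, and Lemma~\ref{lem:patterns}(iii) applies.

\item[{\sf (2)}] \underline{There is a single orbit, of length 6.}
Take a directed walk $v_0\to v_1\to\cdots\to v_6$.

Suppose that for some $t\in\{1,\ldots,6\}$, the layer of $\phi(K(v_t))$ contains a strategy $u'\notin N(v_t)$. Set $u=v_{t-1}$ and $v=v_t$, and choose $v'\in N(u')$. The strategies $u,v,u',v'$ lie in four consecutive layers out of six. Hence $\{u,u'\}$ and $\{v,v'\}$ are separated, and there is no arc $v'\to u$. There is no arc $v\to u'$ either, so Lemma~\ref{lem:patterns}(iii) applies.

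Otherwise $N(v_1),\ldots,N(v_6)$ are exactly the six layers. If no strategy is isolated, then the uniform distributions on $\{v_1,v_3,v_5\}$ and $\{v_2,v_4,v_6\}$ give every strategy the score $\frac13$, and both players are indifferent. If some strategy is isolated, apply Lemma~\ref{lem:patterns}(ii) with the pair $\{v_1,v_3\}$ or $\{v_2,v_4\}$.

\item[{\sf (3)}] \underline{There is a single orbit, of length $\ell\in\{2,4\}$, and its components are paths.}
Fix a component $K$. The map $\phi^\ell$ is an automorphism of the path $K$, so it preserves the central vertex or the central edge. It preserves inclusion, so it cannot swap the ends of an edge. Hence it fixes some $X\in K$, and $\ell=4$ by~\eqref{eq:nofix}. Choose
\[
u\in X,\qquad v\in\phi(X),\qquad u'\in\phi^2(X),\qquad v'\in\phi^3(X).
\]
These lie in four distinct layers, and $u\to v\to u'\to v'\to u$. Lemma~\ref{lem:patterns}(iii) applies.

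\item[{\sf (4)}] \underline{There is a single orbit, of length $\ell\in\{2,4\}$, and its components are cycles.}
Fix a component $K$. It consists of sets $\{u_i\}$ and $\{u_i,u_{i+1}\}$, for $i\in\Z_s$, where the $u_i$ are distinct and $s\ge3$. By Lemma~\ref{lem:core} we may write
\[
\phi(\{u_i,u_{i+1}\})=\{v_i\},\qquad\phi^2(\{u_i\})=\{y_i\},
\]
where the $v_i$ are distinct and the $y_i$ are distinct. Since $\phi$ reverses inclusion and the game is 2-sparse,
\begin{equation}
\label{eq:polygon}
N(u_i)=\{v_{i-1},v_i\},\qquad N(v_i)=\{y_i,y_{i+1}\}.
\end{equation}

\begin{enumerate}
\item[{\sf (4.1)}] \underline{$\ell=4$.}
Set $u=u_1$ and $u'=y_0$, and choose $v'\in N(u')$. By~\eqref{eq:polygon}, both $v_0$ and $v_1$ are out-neighbors of $u$. There is an arc $v_0\to u'$, and there is no arc $v_1\to u'$ because $s\ge3$. Set $v=v_0$ if $v'\to u$, and $v=v_1$ otherwise. The four strategies lie in distinct layers, so Lemma~\ref{lem:patterns}(iii) applies.

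\item[{\sf (4.2)}] \underline{$\ell=2$.}
Now $\phi^2$ acts on $K$ as a symmetry of the polygon with corners $\{u_i\}$ and sides $\{u_i,u_{i+1}\}$. A reflection fixes a corner or a side, which~\eqref{eq:nofix} forbids. So it is a rotation: there is a $t$ with $y_i=u_{i+t}$ for all $i$. By~\eqref{eq:polygon}, working modulo $s$,
\[
u_i\to v_j\iff i-j\in\{0,1\},\qquad\quad v_j\to u_i\iff i-j\in\{t,t+1\}.
\]
There is no 2-cycle, so the two sets of differences are disjoint and $s\ge4$. Let $h=\lfloor s/2\rfloor$, and set
\[
u=u_0,\qquad v=v_0,\qquad u'=u_{-h},\qquad v'=v_h.
\]
Since $h\not\equiv0,\pm1\pmod s$, both $\{u,u'\}$ and $\{v,v'\}$ are separated by~\eqref{eq:polygon}. We have $u\to v$. We also have $u'\to v'$, since $-2h\equiv s-2h\in\{0,1\}$. Finally, each of the arcs $v\to u'$ and $v'\to u$ is present exactly when $-h\in\{t,t+1\}$. Lemma~\ref{lem:patterns}(iii) applies.
\end{enumerate}
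\end{enumerate}

It remains to bound the running time. The two initial reductions need constant time per strategy. We have $|\cP|\le2(n_1+n_2)$, and equal sets are identified by radix sort. Each value $\phi(X)$ is then found in constant time. A traversal of the map $\phi$ yields $\cQ$, from which we get $\Gamma$, its components and their orbits in linear time. The component of $\rho(X)$ is the preimage, under the permutation of components, of the component of $\rho(\phi(X))$. So all layers are obtained by one backward traversal of $\phi$ starting from $\cQ$, without computing $e$. Each of the four cases needs a constant number of further scans.
\end{proof}

Theorems~\ref{thm:paley}, \ref{thm:cycle}, \ref{thm:main} and~\ref{thm:sparse} together give:

\begin{corollary}
\label{cor:sparsity}
Let $\F$ be a threshold valuation and let $d\ge1$. Every $d$-sparse game has an $\F$-equilibrium if and only if one of the following holds:
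\begin{enumerate}[(i)]
\item $\tau=0$.
\item $\F(\half)=b$ and $d\le2$.
\end{enumerate}
\end{corollary}

\subsection{Few Strategies}
\label{sec:few}

We now drop sparsity and restrict the size. For a threshold valuation with $\tau>0$, the number $m=\lfloor1/\tau\rfloor+1$ is the least positive integer with $\F(\frac1m)>b$.

\begin{theorem}
\label{thm:small}
Let $\F$ be a threshold valuation with $\tau>0$, and let $m=\lfloor1/\tau\rfloor+1$. If $\min\{n_1,n_2\}<m$ or $n_1=n_2=m$, then every $n_1\times n_2$ game has an $\F$-equilibrium.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proper} we may assume that the game is proper. Take a Nash equilibrium $\langle p_1,p_2\rangle$ as in Lemma~\ref{lem:cover}. If $M_1,M_2\ge\tau$, then both players are bold and we are done. So assume, by symmetry, that $M_1<\tau\le\frac1{m-1}$. Then every cover of $T=\sigma(p_2)$ has at least $m$ rows.

Choosing one out-neighbor for each column in $T$ gives a cover of size at most $\min\{n_1,|T|\}$. Hence $n_1\ge m$ and $|T|\ge m$. The hypothesis now forces $n_1=n_2=m$ and $T=S_2$. No two columns have a common out-neighbor, since that would give a cover of size at most $m-1$. So the $m$ sets $N(c)$, for $c\in S_2$, are singletons that partition $S_1$.

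Replace $p_2$ by the uniform distribution. Every row now has score $\frac1m$, so player 1 is indifferent. The scores of the columns have not changed. They are all equal, because $p_2$ had full support in a Nash equilibrium. So player 2 is indifferent as well.
\end{proof}

When $\F(\half)=b$ we have $m=3$, and existence extends one step further.

\begin{theorem}
\label{thm:four}
If $\F$ is a threshold valuation with $\F(\half)=b$, then every $4\times4$ game has an $\F$-equilibrium.
\end{theorem}

\begin{proof}
Suppose that some $4\times4$ game has none. It is proper, and we take a Nash equilibrium $\langle p_1,p_2\rangle$ as in Lemma~\ref{lem:cover}. As before, we may assume that $M_1<\half$. Then $T=\sigma(p_2)$ has no cover by two rows or fewer, so $|T|\ge3$. Each column in $T$ has score $M_2>0$, and hence has an in-neighbor. Let $H$ be the graph on $T$ whose edges are the pairs that are not separated.

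\begin{enumerate}
\item[{\sf (1)}] \underline{$H$ has no independent set of size 3.}
If $|T|=3$, then an edge of $H$ would give a cover by two rows. So $|T|=4$. Two disjoint edges would also give such a cover, so the edges of $H$ form a star or a triangle. A star leaves an independent set of size 3. Hence $H$ consists of a triangle and a vertex $c$ of degree $0$.

No single row covers the triangle, since a second row would complete a cover of $T$. So three distinct rows cover its three edges, and none of them has a further in-neighbor. The fourth row is then the out-neighbor of $c$, and has no other in-neighbor. Replace $p_2$ by the distribution with probability $\frac25$ on $c$ and $\frac15$ on each other column. Every row gets score $\frac25$, so player 1 is indifferent. Player 2 is indifferent because $T=S_2$. This is an $\F$-equilibrium, a contradiction.

\item[{\sf (2)}] \underline{There are pairwise separated columns $c_0,c_1,c_2\in T$.}
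Let $y$ be the fourth column. By Lemma~\ref{lem:patterns}(i), each row has at most one out-neighbor among the $c_i$, and so has out-degree at most 2. The sets $N(c_i)$ are disjoint non-empty sets of rows, so each has size at most 2. By Theorem~\ref{thm:sparse} the game is not 2-sparse. Hence $|N(y)|\ge3$.

Since the game is proper, each row in $N(y)$ has an out-neighbor and has no arc to $y$. So it has exactly one out-neighbor, which is one of the $c_i$. By Lemma~\ref{lem:patterns}(i), this is the same column for all rows in $N(y)$, say $c_0$. At most one row lies outside $N(y)$, and it cannot have arcs to both $c_1$ and $c_2$. So $c_1$ or $c_2$ has no in-neighbor, a contradiction.\qedhere
\end{enumerate}
\end{proof}

Combining these two theorems with Theorems~\ref{thm:paley} and~\ref{thm:cycle} and Lemma~\ref{lem:copy}, and exchanging the players where needed, we obtain:

\begin{corollary}
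\label{cor:size}
Let $\F$ be a threshold valuation with $\tau>0$, and let $m=\lfloor1/\tau\rfloor+1$.
\begin{enumerate}[(i)]
\item If $\F(\half)\ne b$, then an $n_1\times n_2$ game without $\F$-equilibrium exists if and only if $\min\{n_1,n_2\}\ge m$ and $\max\{n_1,n_2\}\ge m+1$.
\item If $\F(\half)=b$, then an $n\times n$ game without $\F$-equilibrium exists for every $n\ge8$ and for no $n\le4$.
\end{enumerate}
\end{corollary}

\subsection{Other Valuations}
\label{sec:other}

Concavity cannot simply be deleted from Theorem~\ref{thm:main}(ii). The valuations below may oscillate freely on $(\frac23,1)$, as long as they stay at or above $a$.

\begin{proposition}
\label{prop:flat}
Let $\F\ge a$ be a valuation that equals $b$ on $[0,\half]$ and is non-increasing on $[0,\frac23]$. Then every game has an $\F$-equilibrium.
\end{proposition}

\begin{proof}
An $(a,a)$ entry is a pure equilibrium, so assume that there is none. Take a Nash equilibrium $\langle p_1,p_2\rangle$. If $x_1,x_2\le\frac23$, then it is an $\F$-equilibrium. Otherwise, say $x_1>\frac23$, so that $M_2=x_2<\frac13$. Since $x_1=\sum_c p_2(c)\,p_1(N(c))$, some column $c$ has $p_1(N(c))>\frac23$. Let player 1 play $p_1$ conditioned on $N(c)$, and let player 2 play $c$. Player 1 surely pays $a$. All column scores are below $\frac13\cdot\frac32=\half$, so every mixed strategy of player 2 has value $b$. Both players are happy.
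\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Among concave valuations, only the non-increasing ones guarantee an equilibrium in all 2-players, 2-values games. For threshold valuations, the condition $\F(\half)=b$ does not restore existence in general. Its effect is to raise the least sparsity of a counterexample from 1 to 3.

Two questions remain. The first is the least size of a square counterexample when $\F(\half)=b$. It lies between 5 and 8, and we do not know whether it depends on the values of $\F$ on $(0,\half)$. The second is to describe all continuous valuations that guarantee an equilibrium in these games. By Proposition~\ref{prop:flat}, some of them are not monotone.

\begin{thebibliography}{99}

\bibitem{AKV05}
T.~Abbott, D.~Kane and P.~Valiant,
``On the Complexity of Two-Player Win-Lose Games,''
{\it Proceedings of FOCS 2005,} pp.~113--122.

\bibitem{AOV07}
L.~Addario-Berry, N.~Olver and A.~Vetta,
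``A Polynomial Time Algorithm for Finding Nash Equilibria in Planar Win-Lose Games,''
{\it Journal of Graph Algorithms and Applications,} Vol.~11, pp.~309--319, 2007.

\bibitem{ANSV13}
Y.~Anbalagan, S.~Norin, R.~Savani and A.~Vetta,
``Polylogarithmic Supports are Required for Approximate Well-Supported Nash Equilibria below 2/3,''
arXiv:1309.7258, 2013.

\bibitem{BFGS26}
E.~Batziou, J.~Fearnley, A.~Ghosh and R.~Savani,
``The Complexity of Sparse Win-Lose Bimatrix Games,''
arXiv:2602.18380, 2026.

\bibitem{CLR06}
B.~Codenotti, M.~Leoncini and G.~Resta,
``Efficient Computation of Nash Equilibria for Very Sparse Win-Lose Bimatrix Games,''
{\it Proceedings of ESA 2006,} pp.~232--243.

\bibitem{C90}
V.~P.~Crawford,
``Equilibrium Without Independence,''
{\it Journal of Economic Theory,} Vol.~50, pp.~127--154, 1990.

\bibitem{E63}
P.~Erd\H{o}s,
``On a Problem in Graph Theory,''
{\it The Mathematical Gazette,} Vol.~47, pp.~220--223, 1963.

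\bibitem{GMM20}
C.~Georgiou, M.~Mavronicolas and B.~Monien,
``(In)Existence of Equilibria for 2-Players, 2-Values Games with Concave Valuations,''
arXiv:2009.04425, 2020.

\bibitem{GMM22}
C.~Georgiou, M.~Mavronicolas and B.~Monien,
``(In)Existence of Equilibria for 2-Player, 2-Value Games with Semistrictly Quasiconcave Cost Functions,''
{\it Theory of Computing Systems,} Vol.~66, 2022.

\bibitem{M52}
H.~Markowitz,
``Portfolio Selection,''
{\it Journal of Finance,} Vol.~7, pp.~77--91, 1952.

\bibitem{MM15}
M.~Mavronicolas and B.~Monien,
``Minimizing Expectation Plus Variance,''
{\it Theory of Computing Systems,} Vol.~57, pp.~617--654, 2015.

\bibitem{MM16}
M.~Mavronicolas and B.~Monien,
``The Complexity of Equilibria for Risk-Modeling Valuations,''
{\it Theoretical Computer Science,} Vol.~634, pp.~67--96, 2016.

\bibitem{N51}
J.~F.~Nash,
``Non-Cooperative Games,''
{\it Annals of Mathematics,} Vol.~54, pp.~286--295, 1951.

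\end{thebibliography}

\end{document}
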